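# Minimax risk over weak $\ell_p$ balls, one coordinate at a time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Johnstone (1994) showed that, under a restriction on the radius when $p<2$, the minimax mean squared error for a Gaussian mean in a weak $\ell_p$ ball of $\mathbb R^n$ is asymptotic to $n$ times a univariate minimax Bayes risk. For $p<2$ and normalized radius tending to zero he also found the exact constant, a minimax threshold rule and a least favorable prior. We give a short proof of these results. The main step is a finite sample comparison of the two risks, obtained by leaving out one coordinate at a time. No prior is conditioned on the ball, no posterior mean is evaluated, and no empirical process theory is used.

The argument identifies exactly when the equivalence holds. If $s_n$ is the ratio of radius to noise level, it holds always for $p>2$, if and only if $\log_+(1/s_n)=o(\log n)$ for $p=2$, and if and only if $s_n^2/\log n\to\infty$ for $p<2$. The condition at $p=2$ is missing from the original statement, which is false without it.

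**Key Words.** Minimax Bayes estimation. Weak $\ell_p$ balls. Limited translation rules. Soft thresholding. Pareto priors.

## 1 Introduction

The minimax Bayes method of Pinsker (1980) replaces a constraint on the parameter by a constraint on its prior distribution. The relaxed problem is often univariate, and it gives an upper bound at once. The work lies in showing that the relaxation costs nothing asymptotically. Donoho and Johnstone (1994a) did this for strong $\ell_p$ balls, and Johnstone (1994, Theorem 1) for weak ones.

Johnstone's proof conditions an i.i.d. prior on the ball. A weighted approximation of the uniform empirical process shows that the ball has probability near one. Fourth moments control the effect of conditioning, and a continuity argument restores the radius. The constant for $p<2$ comes from an asymptotic analysis of the posterior mean under a Winsorized Pareto prior.

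Later work has mainly extended the scope of these results. Abramovich, Benjamini, Donoho and Johnstone (2006) consider other losses and adaptation, and Rivoirard (2006) treats weak Besov balls. Zhang (2012) evaluates the minimax risk for $p<2$ in very small strong and weak balls; we quote his results from Jiang and Zhang (2013, Section 2.4). That account already gives formula (4) below in the range stated here, so we claim no novelty for that range. For strong balls, Han and Niles-Weed (2024) avoid conditioning by using a permutation prior and a comparison theorem for permutation mixtures.

This paper aims at a simpler proof of the whole of Johnstone's theorem, apart from the part of the case $p=2$ in which we show it to be false. The lower bound for the $n$-dimensional problem uses a two-line inequality (Lemma 1), clipping of a univariate rule (Lemma 2) and a binomial tail bound. The constant follows from the same clipping lemma and the Neyman–Pearson lemma. The only other result quoted is the minimax theorem for a compact parameter set, which the original proof also uses.

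Section 2 describes the method and Section 3 states the results. All proofs are in Section 4.

## 2 Minimax Bayes without conditioning

In this section the noise level is one. For a Borel set $\Theta\subset\mathbb R^n$ and $y\sim N_n(\theta,I)$, let
$$R(\Theta)=\inf_{\hat\theta}\sup_{\theta\in\Theta}E_\theta\|\hat\theta-\theta\|^2 .$$
For a single observation $x\sim N(\xi,1)$, write
$$r(d,\xi)=E_\xi(d(x)-\xi)^2,\qquad b(F)=\inf_d\int r(d,\xi)\,F(d\xi).$$
As usual, $\phi$ and $\Phi$ denote the standard normal density and distribution function.

1°. *Averaging the marginals.* For compact $\Theta$, the minimax theorem says that $R(\Theta)$ is the supremum of the Bayes risks of priors supported on $\Theta$ (Wald, 1950; Le Cam, 1986, Chapter 2). Let $F$ be the average of the $n$ marginals of such a prior. Using the Bayes rule for $F$ in each coordinate shows that the Bayes risk of the prior is at most $nb(F)$. This step is the same as in Johnstone (1994).

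2°. *Leaving out one coordinate.* For the lower bound, we count the loss in coordinate $i$ only when the other coordinates already guarantee that $\theta\in\Theta$.

**Lemma 1** *Let $\theta_1,\dots,\theta_n$ be i.i.d. with law $G$. Suppose that each event $S_i$ is determined by $(\theta_j)_{j\ne i}$, and that $\theta\in\Theta$ almost surely on $S_i$. Then*
$$R(\Theta)\ge b(G)\sum_{i=1}^n P(S_i).$$

There is no additive remainder, and no moments of $G$ appear. The coordinatewise reasoning is akin to that of Assouad (1983).

3°. *Clipping.* We shall apply Lemma 1 to a truncated prior, so the cost of truncation must be bounded. Given a rule $d$ and $\lambda\ge0$, let $d^\lambda(x)$ be the point of $[x-\lambda,x+\lambda]$ nearest to $d(x)$. This is the limited translation device of Efron and Morris (1971).

**Lemma 2** *For all $d$, $\lambda\ge0$ and $\xi$,*
$$r(d^\lambda,\xi)\le\min\{\,r(d,\xi)+e^{-\lambda^2/2},\ (1+\lambda)^2\,\}.$$

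Clipping the zero rule produces soft thresholding, $d_\lambda(x)=\operatorname{sign}(x)(|x|-\lambda)_+$. Lemma 2 therefore contains the bound
$$r(d_\lambda,\xi)\le e^{-\lambda^2/2}+\min(|\xi|,1+\lambda)^2, \tag{1}$$
a slightly weakened form of an inequality of Donoho and Johnstone (1994b).

## 3 Weak $\ell_p$ balls in $\mathbb R^n$

Let $y\sim N_n(\theta,\varepsilon_n^2I)$, and let $|\theta|_{(1)}\ge\dots\ge|\theta|_{(n)}$ be the ordered absolute coordinates. For fixed $0<p<\infty$, denote by $R_n^*$ the minimax mean squared error over
$$\Theta_n=\{\theta:\ |\theta|_{(k)}\le r_nk^{-1/p},\ k=1,\dots,n\}.$$
Put $s_n=r_n/\varepsilon_n$ and $\eta_n=n^{-1/p}s_n$. The associated univariate problem is
$$\mathcal F(\eta)=\{F:\ F(|\xi|>t)\le(\eta/t)^p\text{ for all }t>0\},\qquad \rho_p^*(\eta)=\sup_{F\in\mathcal F(\eta)}b(F).$$
Let $X$ be a Pareto variable, with $P(X>t)=t^{-p}$ for $t\ge1$. Then $F\in\mathcal F(\eta)$ means that $|\xi|$ is stochastically smaller than $\eta X$.

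For $\eta<1$ set $\lambda(\eta)=\sqrt{2\log\eta^{-p}}$, and for $p<2$ set $\gamma_p=2/(2-p)$. We use Winsorizing levels $\mu=\mu(\eta)$ that satisfy
$$\mu\sim\lambda(\eta),\qquad \lambda(\eta)-\mu\to\infty\qquad(\eta\to0). \tag{2}$$
Let $F_\eta$ be the law of $\min(\eta X,\mu)$, either with or without an independent random sign. Both versions belong to $\mathcal F(\eta)$.

**Theorem 1** *As $n\to\infty$, the equivalence*
$$R_n^*\sim n\varepsilon_n^2\rho_p^*(\eta_n) \tag{3}$$
*holds if and only if one of the following is true:*

*(a) $p>2$;*

*(b) $p=2$ and $\log_+(1/s_n)=o(\log n)$;*

*(c) $p<2$ and $s_n^2/\log n\to\infty$.*

*Suppose that (c) holds and $\eta_n\to0$. Then*
$$R_n^*\sim\gamma_p\,n\varepsilon_n^2\,\eta_n^p\,(2\log\eta_n^{-p})^{1-p/2}, \tag{4}$$
*and coordinatewise soft thresholding at $\varepsilon_n\lambda(\eta_n)$ is asymptotically minimax. Under (2), the prior making $\theta_i/\varepsilon_n$ i.i.d. $F_{\eta_n}$ is asymptotically least favorable, in the sense that its Bayes risk is asymptotic to $R_n^*$.*

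**Remarks** 1. For $p<2$ Johnstone assumes that
$$s_n^{-2}\log(ns_n^{-p})=o\big((\log n)^{-6/p}\big).$$
This implies (c). Indeed, if $s_n^2\le C\log n$ along a subsequence, the left side is at least $(1-o(1))/C$ there.

2. Johnstone defines $\mu$ by $\alpha\mu^p=\eta^p$ and $\phi(\mu+a)=\alpha\phi(a)$, where $a\to\infty$ and $a=o(\mu)$. Eliminating $\alpha$ gives $\lambda(\eta)^2=\mu^2+2a\mu-2p\log\mu$. Hence $\lambda(\eta)\sim\mu$ and $\lambda(\eta)-\mu\sim a$, so his prior satisfies (2).

3. The original theorem asserts (3) for all $p\ge2$ with no restriction. This cannot be kept at $p=2$: for $s_n=n^{-1/2}$, Section 4.5 shows that the ratio of the left side of (3) to the right has upper limit at most $1/2$. Condition (b) removes exactly the sequences for which the assertion is false. It holds whenever $s_n$ is bounded away from zero.

Theorem 1 rests on two results. The first compares the $n$-dimensional and univariate problems for every $n$.

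**Proposition 1** *For each $c\in(0,1)$ there is an integer $K$, depending only on $c$, such that for all $n\ge2$ and all $p,r_n,\varepsilon_n>0$,*
$$c^2\Big\{n\rho_p^*(\eta_n)-1-K\big(1+\sqrt{2\log n}\,\big)^2\Big\}\ \le\ R_n^*/\varepsilon_n^2\ \le\ n\rho_p^*(\eta_n).$$
*In particular, (3) holds whenever $n\rho_p^*(\eta_n)/\log n\to\infty$.*

The second evaluates the univariate problem. The evaluation is due to Johnstone (1994, Theorem 2).

**Theorem 2** *Let $0<p<2$ and $\lambda=\lambda(\eta)$, and assume (2). As $\eta\to0$,*
$$b(F_\eta)\ \sim\ \rho_p^*(\eta)\ \sim\ \sup_{F\in\mathcal F(\eta)}\int r(d_\lambda,\xi)\,F(d\xi)\ \sim\ \gamma_p\eta^p\lambda^{2-p}.$$

## 4 Proofs and Details

By rescaling we take $\varepsilon_n=1$. We drop the subscript $n$, write $\rho=\rho_p^*(\eta)$, and put
$$t_k=sk^{-1/p}=\eta(n/k)^{1/p},\qquad k\ge1.$$
Thus $\theta\in\Theta$ if and only if, for each $k\le n$, fewer than $k$ of the $|\theta_j|$ exceed $t_k$.

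### 4.1 Lemmas 1 and 2

*Proof of Lemma 1.* For any estimator,
$$\sup_{\Theta}E_\theta\|\hat\theta-\theta\|^2\ \ge\ E\big[1_{\{\theta\in\Theta\}}\|\hat\theta-\theta\|^2\big]\ \ge\ \sum_iE\big[1_{S_i}(\hat\theta_i-\theta_i)^2\big].$$
Condition the $i$th term on $(\theta_j,y_j)_{j\ne i}$. This fixes $1_{S_i}$, makes $\hat\theta_i$ a function of $y_i$, and does not change the law of $(\theta_i,y_i)$. The term is therefore at least $P(S_i)b(G)$. ∎

*Proof of Lemma 2.* Write $x=\xi+z$. The error $d^\lambda(x)-\xi$ is the point of $[z-\lambda,z+\lambda]$ nearest to $d(x)-\xi$. Its modulus is at most $\lambda+|z|$, and $E(\lambda+|z|)^2\le(1+\lambda)^2$.

Clipping can increase the modulus of the error only if this interval misses $0$ and the error is moved to the endpoint nearest $0$. The new modulus is then $|z|-\lambda$. So the risk increases by at most
$$E(|z|-\lambda)_+^2=2\int_0^\infty u^2\phi(u+\lambda)\,du\le e^{-\lambda^2/2}.\qquad∎$$

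### 4.2 Proof of Proposition 1

*Upper bound.* If $\theta\in\Theta$ has exactly $k\ge1$ coordinates exceeding $t$ in modulus, then $t<t_k$, that is, $k/n<(\eta/t)^p$. Hence
$$\text{the empirical distribution of each }\theta\in\Theta\text{ lies in }\mathcal F(\eta). \tag{5}$$
The average marginal of a prior on $\Theta$ is a mixture of these distributions, so it also lies in $\mathcal F(\eta)$. Step 1° now gives $R^*\le n\rho$.

*Lower bound.* Since $q=ce^{1-c}<1$, we can choose $K\ge1$ with $e\sum_{k\ge K}q^k\le1-c$. Fix $F\in\mathcal F(\eta)$. Let $G$ consist of $c$ times the restriction of $F$ to $[-t_K,t_K]$, with all remaining mass placed at $0$. We compare $b(G)$ first with $b(F)$ and then with $R^*$.

Let $d$ be the Bayes rule for $G$, so that $c\int_{|\xi|\le t_K}r(d,\xi)\,F(d\xi)\le b(G)$. Take $\lambda=\sqrt{2\log n}$ and use $d^\lambda$ against $F$. Apply the first bound of Lemma 2 for $|\xi|\le t_K$ and the second elsewhere. Because $F(|\xi|>t_K)\le K/n$, we get
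$$nb(F)\le nb(G)/c+1+K(1+\lambda)^2. \tag{6}$$

Next let the $\theta_j$ be i.i.d. $G$, and define
$$N_{ik}=\#\{j\ne i:|\theta_j|>t_{k+1}\},\qquad S_i=\{N_{ik}<k\text{ for }k=1,\dots,n-1\}.$$
Almost surely no $|\theta_j|$ exceeds $t_1$. On $S_i$, fewer than $k+1$ of them exceed $t_{k+1}$, whatever the value of $\theta_i$. So $\theta\in\Theta$ on $S_i$.

For $k<K$ we have $N_{ik}=0$ almost surely. For $k\ge K$, the variable $N_{ik}$ is binomial with mean at most $nc(\eta/t_{k+1})^p=c(k+1)$. Markov's inequality gives
$$P(N_{ik}\ge k)\le c^kE\,c^{-N_{ik}}\le c^k\exp\{(c^{-1}-1)\,c(k+1)\}\le eq^k.$$
By the choice of $K$, $P(S_i)\ge c$. Lemma 1 yields $R^*\ge c\,nb(G)$. Combine this with (6) and take the supremum over $F$.

The last assertion follows on letting $n\to\infty$ and then $c\uparrow1$. ∎

### 4.3 Proof of Theorem 2

*Upper bound.* Here $\lambda=\lambda(\eta)$, so $e^{-\lambda^2/2}=\eta^p$. By (1) and stochastic ordering, for any $p>0$,
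$$b(F_\eta)\le\rho\le\sup_{F\in\mathcal F(\eta)}\int r(d_\lambda,\xi)\,F(d\xi)\le\eta^p+E\min(\eta X,1+\lambda)^2. \tag{7}$$
When $p<2$ the last expectation is at most
$$\int_0^{1+\lambda}2t(\eta/t)^p\,dt=\gamma_p\eta^p(1+\lambda)^{2-p}.$$
Thus all terms of (7) are at most $(1+o(1))\gamma_p\eta^p\lambda^{2-p}$.

*Lower bound.* We show that a rule with such small Bayes risk must stay near zero, with high probability, for all $|\xi|\le\mu$. This is a constrained risk argument in the spirit of Brown and Low (1996).

Let $d$ be the Bayes rule for $F_\eta$ and put $A=\{x:|d(x)|>1\}$. For small $\eta$, the upper bound gives $b(F_\eta)\le\eta^p\lambda^2$, and $F_\eta$ puts mass at least $1/2$ on $[-1/2,1/2]$. Some $\xi_0$ in this interval therefore has $r(d,\xi_0)\le2\eta^p\lambda^2$. Since $|d-\xi_0|>1/2$ on $A$, for large $\lambda$ we have
$$P_{\xi_0}(A)\le8\lambda^2e^{-\lambda^2/2}\le\tfrac12\phi(\lambda-\tfrac12)\le\Phi(1-\lambda).$$

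By the Neyman–Pearson lemma, $P_{\xi_0}(A)\le\Phi(u)$ implies $P_\xi(A)\le\Phi(u+|\xi-\xi_0|)$. So $P_\xi(A)\le\Phi(2+\mu-\lambda)$ for all $|\xi|\le\mu$, and for these $\xi$,
$$r(d,\xi)\ge\Phi(\lambda-\mu-2)\,(|\xi|-1)_+^2.$$
Integrating against $F_\eta$ and using (2),
$$b(F_\eta)\ge\Phi(\lambda-\mu-2)\int_1^\mu2(t-1)(\eta/t)^p\,dt\sim\gamma_p\eta^p\lambda^{2-p}.\qquad∎$$

### 4.4 Completion of Theorem 1

Assume (a), (b) or (c). By passing to subsequences, it suffices to prove (3) when $\eta$ is bounded away from zero and when $\eta\to0$.

*The case $\eta\ge\eta_0>0$.* Here $\rho\ge b(\tfrac12\delta_{\eta_0}+\tfrac12\delta_{-\eta_0})>0$, and Proposition 1 applies.

*The case $\eta\to0$, $p<2$.* Theorem 2 gives $n\rho\sim\gamma_ps^p\lambda^{2-p}$, where $\lambda^2=2\log(n/s^p)\to\infty$. For each large $n$, either $s^p\ge\sqrt n$ or $\lambda^2\ge\log n$. Consequently
$$\frac{s^p\lambda^{2-p}}{\log n}\ge\min\left\{\frac{\sqrt n}{\log n},\ \Big(\frac{s^2}{\log n}\Big)^{p/2}\right\}\to\infty.$$
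Proposition 1 now gives (3), and (4) follows.

By (5), the maximum risk of soft thresholding over $\Theta$ is at most $n\sup_{\mathcal F(\eta)}\int r(d_\lambda,\xi)F(d\xi)$. The Bayes risk of the product prior is $nb(F_\eta)$. By Theorem 2 both quantities are asymptotic to $R^*$, which proves the last two assertions.

*The case $\eta\to0$, $p\ge2$.* Here random signs suffice, as in the hyperrectangle bounds of Donoho, Liu and MacGibbon (1990). Since $(d-t)^2+(d+t)^2\ge2t^2$, every rule satisfies, for $t\ge0$,
$$\tfrac12\{r(d,t)+r(d,-t)\}\ge t^2\int\min\{\phi(x-t),\phi(x+t)\}\,dx=2t^2\Phi(-t)\ge t^2(1-t)_+. \tag{8}$$
The prior $\theta_k=\pm t_k$, with independent fair signs, is supported on $\Theta$. Therefore
$$n\rho\ \ge\ R^*\ \ge\ \sum_{k=1}^nt_k^2(1-t_k)_+. \tag{9}$$

If $p>2$, the zero rule gives $\rho\le\eta^2EX^2=\eta^2p/(p-2)$. Divide the sum in (9) by $n\eta^2$. By Fatou's lemma, the lower limit is at least $\int_0^1u^{-2/p}du=p/(p-2)$. This proves (3).

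If $p=2$, then (7) gives
$$\rho\le2\eta^2+2\eta^2\log\{(1+\lambda)/\eta\}\sim\eta^2\log\eta^{-2}.$$
Keep only the terms $k\ge m=\lceil s^2\rceil$ in (9). Since $\sum_{k\ge m}k^{-3/2}\le3/\sqrt m\le3/s$,
$$R^*\ge s^2\{\log(n/m)-3\}=n\eta^2\{\log\eta^{-2}-\log(m/s^2)-3\}.$$
If $s\ge1$, then $m/s^2\le2$. If $s<1$, then $\log(m/s^2)=2\log_+(1/s)$, which is $o(\log n)$ by (b), while $\log\eta^{-2}>\log n$. In either event $R^*\ge(1-o(1))\,n\eta^2\log\eta^{-2}$, and (3) follows.

### 4.5 Necessity of the conditions

Suppose that $p=2$ and (b) fails. Then $s\le n^{-\kappa}$ along a subsequence, for some $\kappa>0$. The zero estimator gives $R^*\le s^2(1+\log n)$. Averaging (8) over $t=\eta X$ bounds the Bayes risk of the symmetric Pareto prior from below, and so
$$n\rho\ge n\int_\eta^1t^2(1-t)\,2\eta^2t^{-3}\,dt\ge s^2(\log\eta^{-2}-2)\ge s^2\{(1+2\kappa)\log n-2\}.$$
Along the subsequence, $\limsup R^*/(n\rho)\le1/(1+2\kappa)<1$.

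Suppose that $p<2$ and (c) fails. Along a subsequence, $s^2=O(\log n)$, so $\eta\to0$ and $\lambda^2\ge(2-o(1))\log n$. We may therefore assume that $s/\lambda\to\sigma\in[0,\infty)$. Theorem 2 still gives $n\rho\sim\gamma_ps^p\lambda^{2-p}$.

If $\sigma=0$, the zero estimator gives $R^*\le s^2\sum_kk^{-2/p}=o(s^p\lambda^{2-p})$.

If $\sigma>0$, then (1) gives $R^*\le s^p+\sum_k\min(t_k,1+\lambda)^2$. By dominated convergence,
$$\limsup\frac{R^*}{\lambda^2}\le\sum_{k\ge1}\min(\sigma^2k^{-2/p},1)<\int_0^\infty\min(\sigma^2u^{-2/p},1)\,du=\gamma_p\sigma^p=\lim\frac{n\rho}{\lambda^2}.$$

In each case (3) fails. ∎

## References

[1] Abramovich, F., Benjamini, Y., Donoho, D. L. and Johnstone, I. M. (2006) Adapting to unknown sparsity by controlling the false discovery rate. *Ann. Statist.* **34**, 584–653.

[2] Assouad, P. (1983) Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris Sér. I Math.* **296**, 1021–1024.

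[3] Brown, L. D. and Low, M. G. (1996) A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24**, 2524–2535.

[4] Donoho, D. L. and Johnstone, I. M. (1994a) Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probab. Theory Related Fields* **99**, 277–303.

[5] Donoho, D. L. and Johnstone, I. M. (1994b) Ideal spatial adaptation by wavelet shrinkage. *Biometrika* **81**, 425–455.

[6] Donoho, D. L., Liu, R. C. and MacGibbon, B. (1990) Minimax risk over hyperrectangles, and implications. *Ann. Statist.* **18**, 1416–1437.

[7] Efron, B. and Morris, C. (1971) Limiting the risk of Bayes and empirical Bayes estimators, Part I: the Bayes case. *J. Amer. Statist. Assoc.* **66**, 807–815.

[8] Han, Y. and Niles-Weed, J. (2024) Approximate independence of permutation mixtures. arXiv:2408.09341.

[9] Jiang, W. and Zhang, C.-H. (2013) Adaptive threshold estimation by FDR. arXiv:1312.7840.

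[10] Johnstone, I. M. (1994) Minimax Bayes, asymptotic minimax and sparse wavelet priors. In *Statistical Decision Theory and Related Topics V* (S. S. Gupta and J. O. Berger, eds.), Springer, New York, 303–326. Statements are cited from the manuscript revised in April 1993.

[11] Le Cam, L. (1986) *Asymptotic Methods in Statistical Decision Theory.* Springer, New York.

[12] Pinsker, M. S. (1980) Optimal filtering of square integrable signals in Gaussian white noise. *Problems of Information Transmission* **16**, 120–133.

[13] Rivoirard, V. (2006) Nonlinear estimation over weak Besov spaces and minimax Bayes method. *Bernoulli* **12**, 609–632.

[14] Wald, A. (1950) *Statistical Decision Functions.* Wiley, New York.

[15] Zhang, C.-H. (2012) Minimax $\ell_q$ risk in $\ell_p$ balls. In *Contemporary Developments in Bayesian Analysis and Statistical Decision Theory*, IMS Collections **8**, 78–89.
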